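\documentclass[12pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\usepackage[colorlinks]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}[equation]{Theorem}
\newtheorem{lemma}[equation]{Lemma}
\newtheorem{claim}[equation]{Claim}
\theoremstyle{definition}
\newtheorem{definition}[equation]{Definition}
\newtheorem{remark}[equation]{Remark}
\newtheorem{algo}{Algorithm}

\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\vx}{\mathbf{x}}
\newcommand{\vz}{\mathbf{z}}
\newcommand{\vt}{\mathbf{t}}
\newcommand{\vs}{\mathbf{s}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\spsk}{\Sigma^k\Pi\Sigma}
\newcommand{\gen}[1]{\langle #1\rangle}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\Span}{span}
\DeclareMathOperator{\ess}{ess}
\DeclareMathOperator{\Lin}{Lin}
\DeclareMathOperator{\ord}{ord}
\DeclareMathOperator{\init}{in}

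\title{Fixed-Parameter Reconstruction of Depth-3 Circuits\\ Beyond Multilinearity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give worst-case reconstruction algorithms for depth-$3$ circuits that are
fixed-parameter tractable in the top fan-in $k$ and do not assume multilinearity.
Say that a multiplication gate has \emph{density} at most $\rho$ if any $t$ of its
factors span a space of dimension at least $t/\rho$. Over large fields of zero or
large characteristic we obtain:
\begin{enumerate}
\item A randomized algorithm that, given a black box for a sum of $k$ products of
linearly independent linear functions, outputs a $\spsk$ circuit for it in time
$2^{\poly(k)}\cdot\poly(n,d,c)$. If the hidden circuit is multilinear or
set-multilinear, so is the output.
\item A randomized algorithm that reconstructs any $\spsk$ circuit whose gates have
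density at most $\rho$, as a generalized depth-$3$ circuit with top fan-in $k$, in
time $2^{\poly(k,\rho)}\cdot\poly(n,d,c)$.
\end{enumerate}
Here $n$ is the number of variables, $d$ the degree and $c$ the bit size of the
constants.

Peleg, Shpilka and Volk \cite{PSV24} reconstructed multilinear and set-multilinear
circuits in time $k^{k^{k^{k^{O(k)}}}}\cdot\poly(n,d,c)$. The first result replaces
their hypothesis by a weaker one that does not depend on the coordinates, and their
tower by a single exponential. The main new tool is an algorithm that finds almost
all the linear functions of a high rank circuit from low degree syzygies of the
gradient.
\end{abstract}

\tableofcontents

\section{Introduction}

In the reconstruction problem we may query an unknown polynomial $f$ at points of our
choice, we are promised that $f$ has a small circuit from some class, and we have to
produce a circuit for $f$. The algorithm is \emph{proper} if the circuit it produces
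belongs to the same class.

Depth $3$ is the first depth at which the problem is poorly understood, and there are
two good reasons for this. General circuits can be simulated non-trivially in depth
$3$ \cite{GKKS16}, and proper learning of set-multilinear depth-$3$ circuits includes
the NP-hard problem of computing tensor rank \cite{Has90}. Work on the worst case has
therefore concentrated on circuits with a small number $k$ of multiplication gates.
The natural goal is then a \emph{fixed-parameter} algorithm, whose running time is a
function of $k$ times a fixed polynomial in the size of the circuit. Such algorithms
are known for multilinear circuits and for sums of powers. In this paper we show that
multilinearity can be replaced by linear independence of the factors inside each
gate, and even by a much weaker form of independence.

\subsection{Circuit Classes}

A $\spsk$ circuit of degree $d$ is an expression $T_1+\dots+T_k$ in which each
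\emph{gate} $T_i$ is a scalar times a product of at most $d$ linear functions. Linear
functions may have constant terms, but their span, rank and independence always refer
to their homogeneous parts. A circuit is \emph{multilinear} if the factors of each
gate have disjoint sets of variables. It is \emph{set-multilinear}, with respect to a
given partition of the variables, if each gate multiplies one homogeneous linear
function in each block. Set-multilinear circuits are the same thing as tensor
decompositions.

\begin{definition}[Density]
A multiset of linear functions has \emph{density at most $\rho$} if every
sub-multiset of rank $p$ has at most $\rho p$ members. A circuit has density at most
$\rho$ if the multiset of factors of each of its gates does.
\end{definition}

The definition constrains each gate separately and says nothing about how different
gates are related. Density $1$ means that the factors of each gate are independent.
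This holds for multilinear circuits, and it still holds after applying a different,
unknown, invertible affine map to each gate. A gate in which every variable has
degree at most $\rho$ has density at most $\rho$, because for every $p$-dimensional
space of linear forms there are $p$ variables such that each non-zero form in it
involves one of them. A product of $\rho n$ linear functions in general position also
has density at most $\rho$.

Karnin and Shpilka \cite{KS09} reconstructed multilinear $\spsk$ circuits for constant
$k$ over small finite fields, and Bhargava, Saraf and Volkovich \cite{BSV21} did so
over large fields. In both algorithms the exponent of $n$ grows with $k$. Peleg,
Shpilka and Volk \cite{PSV24} gave the first fixed-parameter algorithms for
multilinear and set-multilinear circuits. These are randomized and run in time
$k^{k^{k^{k^{O(k)}}}}\cdot\poly(n,d,c)$. For set-multilinear circuits over
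$\mathbb{R}$ and $\mathbb{C}$, Bhargava and Shringi \cite{BS25} improved this to
deterministic time $2^{\poly(k)}\cdot\poly(n,d)$.

Less is known without multilinearity. Following work on small fields
\cite{Shp09,KS09} and on $k=2,3$ \cite{Sin16,SS25}, Saraf, Shringi and Varadarajan
\cite{SSV25} reconstructed arbitrary $\spsk$ circuits in quasi-polynomial time for
every constant $k$. As in \cite{KS09}, the output is a \emph{generalized} depth-$3$
circuit, in which a gate may also multiply one polynomial in a few linear functions.
Kayal and Saha \cite{KS19} handle large $k$ in polynomial time, but they need
$n=\Omega(d^2)$ and a non-degeneracy condition on the gates taken together.

\subsection{Our Results}

Throughout, $\F$ has characteristic zero, or it has characteristic greater than $d$
and at least $(2nd)^{\poly(k,\rho)}$ elements. We write $\E$ for the algebraic closure
of $\F$. When $\F=\mathbb{R}$ we may also take $\E=\mathbb{R}$. If $\F$ is finite then
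$c=\log|\F|$, and if $\F=\mathbb{Q}$ then $c$ bounds the bit size of the constants in
the hidden circuit. Over other fields we count field operations and univariate
factorizations, and $c=1$.

\begin{theorem}\label{thm:main}
There is a randomized algorithm that, given $k$, $d$ and black box access to an
$n$-variate polynomial $f$ computed by a $\spsk$ circuit over $\F$ of degree $d$ and
density $1$, runs in time $2^{\poly(k)}\cdot\poly(n,d,c)$ and with high probability
outputs a $\spsk$ circuit for $f$ over $\E$. If the hidden circuit is promised to be
multilinear, or set-multilinear, then the output has the same property.
\end{theorem}

The running time is polynomial for $k$ up to a fixed power of $\log n$. As far as we
know, no fixed-parameter algorithm was known for circuits of density $1$, with any
dependence on $k$. For multilinear circuits the theorem improves the bound of
\cite{PSV24} by three exponentials. For set-multilinear circuits over $\mathbb{R}$
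and $\mathbb{C}$ it does not improve on \cite{BS25}, and we include that case for
completeness. When $\E=\F$, trying $k=1,2,\dots$ finds a multilinear or
set-multilinear circuit of minimum top fan-in. Over a finite field one can avoid
extensions at the price of a factor $2^{2^{\poly(k)}}$ (see Section~\ref{sec:sys}).

Our second result covers every density.

\begin{theorem}\label{thm:density}
There are a bound $r_0=\poly(k,\rho)$ and a randomized algorithm that, given
$k,\rho,d$ and black box access to an $n$-variate polynomial $f$ computed by a
$\spsk$ circuit over $\F$ of degree $d$ and density at most $\rho$, runs in time
$2^{\poly(k,\rho)}\cdot\poly(n,d,c)$ and with high probability outputs an expression
\[
f=\Lambda_1h_1+\dots+\Lambda_ph_p,\qquad p\le k,
\]
over $\F$. Each $\Lambda_j$ is a product of linear functions, and each $h_j$ is a
polynomial of degree at most $\rho r_0$ in at most $r_0$ linear functions. If for
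every two gates the factors that remain after removing their gcd have rank at least
$r_0$, then the $h_j$ are constants, so the output is a $\spsk$ circuit over $\F$.
\end{theorem}

We have made no attempt to optimize the polynomials in $k$ and $\rho$.

\subsection{Proof Technique}

Like \cite{KS09,BSV21,PSV24}, we split the circuit into subcircuits of low rank, gain
black box access to each, and finish by solving polynomial equations. The splitting
has to be done in a new way. The multilinear algorithms fix all but a few variables,
which leaves a circuit of low degree. For a circuit of density $1$ this achieves
nothing, since every variable may occur in every factor.

\paragraph*{Finding linear functions:} Choose random coordinates, single out $2k$ of
them, and regard the others as scalars. We compute all vector fields $y$ of degree
$\poly(k,\rho)$ in those $2k$ variables that satisfy $y\cdot\nabla f=0$. This is a
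linear system with $2^{\poly(k,\rho)}\cdot n$ unknowns. Bounded density makes the
number of linear functions proportional to their rank, and a dimension count then
gives many solutions. On the other hand, we show that every solution is tangent to
almost every hyperplane of the circuit. Differentiating one solution along another
preserves tangency, and we prove that the resulting fields lose rank on almost every
one of these hyperplanes. Factoring one determinant thus gives a list in which true
linear functions form a $1/\poly(k,\rho)$ fraction.

Vector fields tangent to a divisor, and the divisibility of their determinants, go
back to Saito \cite{Sai80}. Finding invariant hyperplanes as factors of a determinant
of iterated derivatives is the idea behind extactic polynomials \cite{Per01}. In
reconstruction, Kayal \cite{Kay12} used the linear vector fields that annihilate $f$,
and Kaplan, Shpilka and Tal \cite{KST26} read off factors from an annihilating
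differential operator.

\paragraph*{Isolating a subcircuit:} With probability $2^{-\poly(k,\rho)}$, a few
samples from the list define several affine subspaces on each of which the same
proper subcircuit dominates $f$. We recover that subcircuit from its initial forms on
these subspaces, and repeat until its rank is low. Restricting to the zeros of known
linear functions and gluing the results is a familiar strategy
\cite{Shp09,Sin16,SS25}. Our version always simulates the current subcircuit directly
from $f$, so the polynomial overheads of different rounds do not multiply.

\subsection{Open Problems}

Our algorithms are randomized, and we do not know how to derandomize them. For
$\rho\ge2$ we also do not know how to turn the output of Theorem~\ref{thm:density}
into an ordinary $\spsk$ circuit in fixed-parameter time. The difficulty is to decide
which factors of $\Lambda_j$ divide all the gates of the corresponding subcircuit.
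Finally, it would be interesting to know whether some dependence on $\rho$ is
necessary.

\section{Preliminaries}

A \emph{linear function} is a polynomial $\ell$ of degree exactly $1$, and $\bar\ell$
is its homogeneous part. We identify linear functions that differ by a scalar factor.
The letter $U$ denotes a space of homogeneous linear forms. We write $\ell\in U$ for
$\bar\ell\in U$, we write $\F[U]$ for the algebra generated by $U$, and
$\ker U\subseteq\F^n$ for the common kernel of $U$. For a set $B$ of linear functions,
$\Span B$ is the span of their homogeneous parts, whereas $\gen{B}$ is the linear
span of the polynomials themselves, constant terms included.

We assume that $k\ge2$ and that $\rho$ is an integer. Random field elements are drawn
from a set of size $(2nd)^{\poly(k,\rho)}$. We omit $c$ from running times until
Remark~\ref{rem:bits}.

\subsection{Subcircuits and Rank}

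For a non-empty set $S$ of gates let $f_S=\sum_{i\in S}T_i$ and
$G_S=\gcd(T_i:i\in S)$. Let $L_S$ be the set of linear functions that divide some
$T_i/G_S$ with $i\in S$, and let $U_S=\Span L_S$. The \emph{rank} of $S$ is
$r_S=\dim U_S$, as in \cite{DS07}. If the circuit has density at most $\rho$, then
$L_S$ has density at most $k\rho$, and
\[
f_S/G_S\in\F[U_S],\qquad \deg(T_i/G_S)\le\rho r_S\quad\text{for } i\in S .
\]
A circuit is \emph{minimal} if $f_S\ne0$ for every non-empty $S$. Deleting vanishing
subsums makes any circuit for a non-zero polynomial minimal.

We will use the matroid partition theorem of Edmonds \cite{Edm65}: if every subfamily
of rank $p$ of a finite family of vectors has at most $\sigma p$ members, where
$\sigma$ is an integer, then the family is a union of $\sigma$ independent sets.

\subsection{Black Box Subroutines}

For $g\ne0$, let $\Lin(g)$ be the product of the linear factors of $g$, with
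multiplicities. Let $\ess(g)$ be the smallest space $U$ with $g\in\F[U]$.

\begin{lemma}\label{lem:bb}
Given a black box for $g\neq0$ of degree at most $D$, one can obtain the following in
randomized time $\poly(n,D)$:
\begin{enumerate}
\item black boxes for the first order derivatives and the homogeneous components of
$g$;
\item the factors of $\Lin(g)$, and a black box for $g/\Lin(g)$;
\item a basis of $\ess(g)$, provided the characteristic is zero or exceeds $D$.
\end{enumerate}
\end{lemma}

\begin{proof}
Item 1 is univariate interpolation, and item 3 is from \cite{Car06,Kay11}. Item 2 is a
special case of black box factoring \cite{KT90}. We need it when $D$ exceeds the
characteristic, so we recall a direct argument. Take $n+1$ random parallel lines and
find the zeros of $g$ on each. With high probability, every hyperplane $H$ on which
$g$ vanishes meets the first line in a point $p$ that lies on no other component of
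$\{g=0\}$. Any line through $p$ on which $g$ vanishes then lies in $H$. So on each of
the other $n$ lines exactly one zero is joined to $p$ by such a line, and these
$n+1$ points determine $H$. Test each candidate hyperplane at a random point, and read
its multiplicity off the first line. To evaluate the quotient at a point, divide the
restrictions of $g$ and $\Lin(g)$ to the parallel line through that point.
\end{proof}

The \emph{normal form} of $g$ consists of the list of factors of $\Lambda=\Lin(g)$, a
basis $z_1,\dots,z_e$ of $\ess(h)$ for $h=g/\Lambda$, and the coefficients of the
polynomial $\hat h$ with $h=\hat h(z_1,\dots,z_e)$. For $g=f_S$ the polynomial $h$
divides $f_S/G_S$, so $e\le r_S$ and $\deg h\le\rho r_S$. By Lemma~\ref{lem:bb} and
interpolation, the normal form of $f_S$ can be computed from a black box in time
$2^{\poly(\rho,r_S)}\poly(n,d)$.

\subsection{Polynomial Equations}\label{sec:sys}

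Given $s$ equations over $\F$ of degree at most $\delta$ in $v$ unknowns, one can find
a solution over $\E$, or report that there is none, in time $(s\delta)^{\poly(v)}$.
The solution is given in an extension of $\F$ of degree $(s\delta)^{\poly(v)}$. See
\cite{Ier89} for algebraically closed fields, \cite{GV88} for $\mathbb{R}$, and the
overview in Section 3.8 of the arXiv version of \cite{BSV21}. For solutions in a
finite field itself the bound is $(s\delta)^{v^{O(v)}}$ \cite{HW99}. Using that solver
in Section~\ref{sec:low} gives the variant mentioned after Theorem~\ref{thm:main}.

The \emph{zero pattern} of a list of polynomials at a point records which of them
vanish there. Over any field, $s$ polynomials of degree at most $\delta$ in $v$
variables have at most $\binom{s\delta+v}{v}$ zero patterns \cite{RBG01}.

\section{Clusters and Free Sets}

In this section we show that, modulo a space of relatively small dimension, any two
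gates are either equal or separated by many linear functions that behave like
independent variables. The lemma is used only in the analysis.

\begin{definition}[Free set]
Let $L$ be a set of linear functions. A set $B\subseteq L$ is \emph{free over $U$} if
it is independent modulo $U$ and $\gen{B}$ contains no member of $L\setminus B$.
\end{definition}

Subsets of free sets are free. In the next lemma, think of $e_i(\ell)$ as the exponent
of $\ell$ in the $i$-th gate.

\begin{lemma}\label{lem:free}
Let $\xi\ge10k$ and $r\ge\xi^{12}$, and put $w=\lceil r/\xi^{12}\rceil$. Let $L$ be a
set of at most $\xi r$ linear functions, and let $(e_i)$ be at most $k$ maps
$L\to\mathbb{Z}$. Then there are spaces $U\subseteq U^+$ with $\dim U^+\le r/\xi^3$,
and a set $B\subseteq L\cap U^+$ that is free over $U$, such that:
\begin{enumerate}
\item $B\cup\{\ell\}$ is free over $U$ for every $\ell\in L\setminus U^+$.
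\item Each set $J_{ij}=\{\ell\in L\setminus U: e_j(\ell)>e_i(\ell)\}$ is empty or
contains at least $w$ members of $B$.
\item Each linear combination of the $e_i$, with coefficients in any extension of
$\F$, vanishes on $L\setminus U$ or is non-zero on at least $w$ members of $B$.
\end{enumerate}
\end{lemma}

We say that $i$ and $j$ are in the same \emph{cluster} if $e_i$ and $e_j$ agree on
$L\setminus U$.

\begin{proof}
Call $B$ \emph{closed} if it is independent modulo $U$ and every member of
$L\setminus U$ that lies in $U+\Span B$ lies in $U+\Span\{b\}$ for a single $b\in B$.
A closed set is free. Given a closed set $B$, call $\ell\in L\setminus U$
\emph{blocked} if $\ell\in U+\Span B$ or $B\cup\{\ell\}$ is not closed. Let $Z$ be the
set of blocked functions.

A \emph{direction} is a line spanned by a member of $L\setminus U$ in the quotient by
$U$. When $U$ is replaced by $U+\Span B$, the direction of a blocked function $\ell$
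disappears or merges with another direction. Indeed, if $\ell\notin U+\Span B$, then
some $\lambda\in L$ lies in $U+\Span(B\cup\{\ell\})$ but neither in $U+\Span\{\ell\}$
nor, as $B$ is closed, in $U+\Span B$. Consequently, if $Z$ has rank greater than $R$
modulo $U$, this replacement lowers the number of directions by at least $R/2$.

Put $R=\lceil r/\xi^5\rceil$, and let $e(\ell)$ be the vector $(e_i(\ell))_i$, read
over $\F$. Start with $U=0$ and $B=\emptyset$. We try to add to $B$, one function at a
time, $w$ members of each non-empty $J_{ij}$, and then $w$ disjoint \emph{groups},
where the vectors $e(\ell)$ in each group form a basis of
$\Span\{e(\ell):\ell\in L\setminus U\}$. This takes at most $k^2w$ functions. Each step
asks for a member of a set $J$, which is either some $J_{ij}$ or the set of
$\ell\in L\setminus U$ whose vector is outside the span of the current group. We
repeatedly apply the first applicable rule among the following.
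\begin{enumerate}
\item[(a)] If $Z$ has rank greater than $R$ modulo $U$, replace $U$ by $U+\Span B$ and
restart with $B=\emptyset$.
\item[(b)] If nothing more is asked for, stop and set $U^+=U+\Span Z$.
\item[(c)] If $J\subseteq Z$, replace $U$ by $U+\Span J$ and restart with
$B=\emptyset$.
\item[(d)] Add a member of $J\setminus Z$ to $B$. The set $B$ stays closed.
\end{enumerate}
Rule (a) is used at most $2\xi r/R$ times. Rule (c) raises $\dim U$ by at most $R$.
It either empties some $J_{ij}$ for good or lowers the dimension of
$\Span\{e(\ell):\ell\in L\setminus U\}$, so it is used at most $k^2$ times. Hence the
process stops, and
\[
\dim U^+\le\frac{2\xi r}{R}\,k^2w+(k^2+1)R\le\frac{8k^2r}{\xi^5}\le\frac{r}{\xi^3}.
\]
We have $B\subseteq Z\subseteq U^+$. Item 1 holds because functions outside $U^+$ are
not blocked, and item 2 holds by construction. For item 3, a combination of the $e_i$
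that vanishes on one of the $w$ groups vanishes on all of $L\setminus U$.
\end{proof}

\section{Learning Low Rank Circuits}\label{sec:low}

We next convert the normal form of a low rank circuit of density $1$ into a circuit.
The reduction to polynomial equations follows \cite{BSV21}, and the idea of keeping
only a basis of the multilinearity constraints is from \cite{PSV24}. Two further
points need attention. A linear factor of the polynomial need not divide the gates,
and a multilinear circuit may use linear functions outside the essential space.

\begin{lemma}\label{lem:low}
Let $f\ne0$ be computed by a $\spsk$ circuit of density $1$ and rank at most $r$.
Given $k$, $r$ and the normal form $f=\Lambda h$, one can find a $\spsk$ circuit for
$f$ over $\E$ in randomized time $2^{\poly(k,r)}\poly(n,d)$. If the hidden circuit is
multilinear or set-multilinear, the output can be required to be so as well.
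\end{lemma}

\begin{proof}
Let $G$ be the gcd of the gates and write $\Lambda=G\Psi$. Then $\Psi h$ is a sum of
$k$ products of at most $r$ linear functions. We treat $\Lambda$ and $\Psi$ also as
multisets of factors.

\emph{The general case.} We do not know $\Psi$, and we cannot afford to try all
$d^{r}$ possibilities. Consider
\[
\cR=\Big\{a\in\F^{\Lambda}:\ \sum_{\lambda\in\Lambda}a_\lambda\bar\lambda\in\ess(h)\Big\}.
\]
The factors of $G$ are independent, so $\dim\cR\le|\Psi|+\dim\ess(h)\le2r$. Let
$\Psi'$ be the union of the supports of those vectors of $\cR$ that are supported
inside $\Psi$. The members of $\Psi\setminus\Psi'$ are independent modulo
$U=\ess(h)+\Span\Psi'$. Extend a basis of $U$ together with these members to a system
of affine coordinates, and set all the coordinates outside $U$ to $1$. This shows that
$\Psi'h$ is a sum of $k$ products of at most $r$ linear functions from $U$. Given
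$\Psi'$, we find such a sum by solving a system in $\poly(k,r)$ unknowns, and multiply
it by $\Lambda/\Psi'$.

To find $\Psi'$, start with the space $\cR$. As long as the support of the current
space has more than $2r$ coordinates, choose one of them at random and pass to the
subspace on which it vanishes. There are at most $2r$ rounds, and each avoids $\Psi$
with probability at least $1/2$. If all of them do, the final support contains
$\Psi'$, and a random subset of it equals $\Psi'$ with probability at least $2^{-2r}$.
So $2^{O(r)}$ attempts suffice.

\emph{The multilinear case.} Now $\Lambda$ and $h$ have disjoint sets of variables.
Fix the variables outside $h$ so that $\Lambda$ does not vanish. This gives a
multilinear $\spsk$ circuit for $h$ whose linear functions span a space of dimension
at most $r$, and this space contains $\ess(h)$. Write $h=\hat h(z_1,\dots,z_e)$, and
for a variable $x$ of $h$ let $c_x\in\F^e$ list its coefficients in $z_1,\dots,z_e$.
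We look for polynomials $\theta_{ij}(Z_1,\dots,Z_r)$ of degree at most $1$, for
$i\in[k]$ and $j\in[r]$, such that
\begin{equation}\label{eq:theta}
\sum_i\prod_j\theta_{ij}(Z_1,\dots,Z_r)=\hat h(Z_1,\dots,Z_e)
\end{equation}
and every $c_x$ is \emph{admissible}. Here $c\in\E^e$ is admissible if there is
$c'\in\E^{r-e}$ such that, for each $i$, at most one of the numbers
$\bar\theta_{ij}(c,c')$ is non-zero. The circuit above provides a solution.
Conversely, a solution gives a multilinear circuit for $h$: substitute $z_u$ for $Z_u$
when $u\le e$, and use the vectors $c'_x$ as the coefficients of the linear forms
substituted for the other $Z_u$.

For fixed $\theta$, the admissible vectors form a union of at most $r^k$ subspaces,
which is the common zero set of polynomials of degree at most $r^k$. Map each $c_x$ to
the vector of values of all monomials of degree at most $r^k$, and pick a set of
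variables whose images form a basis of the span of all the images. This set has size
$2^{\poly(k,r)}$, it does not depend on $\theta$, and admissibility for its members
implies admissibility for all variables.

Admissibility of $c_x$ is the solvability of one of $r^k$ linear systems in $c'$, so
it is determined by which minors of their augmented matrices vanish. Altogether we
get $2^{\poly(k,r)}$ minors, of degree at most $r+1$ in the $\poly(k,r)$ coefficients
of $\theta$. Go over the minors one at a time, keeping the list of zero patterns
attained on solutions of \eqref{eq:theta}, each with a witness. The list always has
size $2^{\poly(k,r)}$. Testing a pattern amounts to solving a polynomial system, with
one extra unknown that inverts the product of the non-zero minors. One of the final
witnesses is a solution.

\emph{The set-multilinear case.} Each factor of $\Lambda$ is a linear form in one
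block, $h$ is set-multilinear in the at most $r$ remaining blocks, and $\ess(h)$ is a
direct sum of one space for each of them. Fix the blocks of $\Lambda$ and project each
other block onto its summand. This gives a set-multilinear $\spsk$ circuit for $h$
with all its linear functions in $\ess(h)$, and such a circuit is found by solving a
system in $\poly(k,r)$ unknowns.
\end{proof}

\section{Finding the Linear Functions of a High Rank Circuit}

The following theorem is the main technical result of the paper.

\begin{theorem}\label{thm:list}
Let $\xi\ge10k\rho$ be an integer with $\xi\le\poly(k,\rho)$. Let $f$ be computed by a
minimal circuit with a set $S$ of at most $k$ gates, density at most $\rho$ and rank
$r\ge\xi^{75}$. Given a black box for $f$, Algorithm~\ref{alg:list} runs in time
$\xi^{O(k)}\poly(n,d)$ and with high probability outputs at most $\xi^{60}r$ linear
functions, among them all but at most $r/\xi$ members of $L_S$.
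\end{theorem}

We use the parameters
\[
m=2k,\qquad \sigma=\xi^{14},\qquad Q=32m\sigma^4,\qquad P=2(k+1)Q\le\xi^{59}.
\]
Since $r\le kd$, the characteristic is zero or exceeds $Q$.

The algorithm works with $g=f/\Lin(f)$, so in the analysis we may divide all gates by
their gcd and assume $G_S=1$. Then $\Lin(f)$ has at most $\rho r$ factors. Let $L$
consist of these factors and of $L_S$, so that $|L|\le\xi r$. Write
\[
T_i/\Lin(f)=\alpha_i\prod_{\lambda\in L}\lambda^{e_i(\lambda)},
\qquad \alpha_i\in\F,\quad e_i(\lambda)\in\mathbb{Z},\quad|e_i(\lambda)|\le d,
\]
and take $U,U^+,B,w$ and the sets $J_{ij}$ from Lemma~\ref{lem:free}.

Apply a random invertible linear change of variables, and split the new variables as
$\vx=(\vt,\vz)$ with $\vt=(t_1,\dots,t_m)$. By a union bound, with high probability:
\begin{itemize}
\item[(G)] every member of $L$ involves $t_1$, and any $m$ or fewer independent
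members of $L$ have linearly independent $\vt$-parts.
\end{itemize}
We assume (G) from now on. Put $\K=\F(\vx)$ and $A=\F(\vz)[\vt]$. \emph{Degrees in $A$
are degrees in $\vt$.} All $n$ partial derivatives map $A$ to itself and do not raise
the degree. A \emph{vector field} is a vector $y\in A^n$. It acts as the derivation
$\partial_y=\sum_{u=1}^ny_u\,\partial/\partial x_u$, so that
$\partial_y\lambda=\bar\lambda(y)$. We say that $y$ is \emph{tangent} to $\lambda$ if
$\lambda$ divides $\bar\lambda(y)$ in $A$. We have
\begin{equation}\label{eq:omega}
\Lin(f)\cdot\partial_yg=\sum_iT_i\,\omega_i(y),\qquad\text{where}\quad
\omega_i(y)=\sum_{\lambda\in L}e_i(\lambda)\frac{\bar\lambda(y)}{\lambda}.
\end{equation}
Let $\partial_yy'$ be the vector field obtained by applying $\partial_y$ to each entry
of $y'$. If $\bar\lambda(y)=\lambda q$ and $\bar\lambda(y')=\lambda q'$, then
\begin{equation}\label{eq:product}
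\bar\lambda(\partial_yy')=\partial_y(\lambda q')=\lambda\,(qq'+\partial_yq'),
\end{equation}
so this operation preserves tangency. Finally, define
\[
Y=\{y\in A^n:\deg y\le P,\ \partial_yg=0\},\qquad
\cM=\Span_\K\big(Y\cup\{\partial_yy':y,y'\in Y\}\big).
\]

\begin{algo}[Listing linear functions]\label{alg:list}\leavevmode
\begin{enumerate}
\item Obtain a black box for $g$ and change variables at random.
\item Form a sequence consisting of a basis of $\{v\in\F^n:\partial_vg=0\}$, then a
basis of $Y$ over $\F(\vz)$ with entries in $\F[\vx]$, and then the fields
$\partial_yy'$ for all $y,y'$ in the latter basis.
\item Greedily select a maximal $\K$-independent subsequence, and let
$\Delta\in\F[\vx]$ be a non-zero maximal minor of the matrix with these rows.
\item Output the linear factors of $\Delta$ that involve $\vt$, written in the
original variables.
\end{enumerate}
\end{algo}

Its analysis rests on three claims, which we prove in the next three subsections. Put
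$W=\ker U$. A vector field in $W\otimes A$ has $\bar\lambda(y)=0$ for all
$\lambda\in U$.

\begin{claim}[Syzygies are tangent]\label{cl:tangent}
For all but at most $r/(2\xi)$ functions $\ell\in L_S$, every $y\in Y$ is tangent to
$\ell$.
\end{claim}

\begin{claim}[Tangent fields are generated]\label{cl:generated}
If $y\in W\otimes A$ has degree at most $Q+1$ and is tangent to all of $L$, then
$y\in\cM$.
\end{claim}

\begin{claim}[Tangency can fail at a single function]\label{cl:single}
For all but at most $r/(2\xi)$ functions $\ell\in L_S$, there is $v\in W\otimes A$ of
degree at most $Q$ that is tangent to all of $L\setminus\{\ell\}$ but not to $\ell$.
\end{claim}

\begin{proof}[Proof of Theorem~\ref{thm:list}]
By the Leibniz rule the sequence in Step 2 spans $\cM$, so the selected rows
$y_1,\dots,y_p$ form a basis of $\cM$. Let $\ell$ satisfy the conclusions of
Claims~\ref{cl:tangent} and~\ref{cl:single}, and let $v$ be as in the latter. By
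\eqref{eq:product}, every $y_a$ is tangent to $\ell$. Claim~\ref{cl:generated} gives
$\ell v\in\cM$, so $v=\sum_ac_ay_a$ with $c_a\in\K$. By Cramer's rule
$\Delta c_a\in A$. Hence $\Delta v$ is tangent to $\ell$. Since $v$ is not, $\ell$
divides $\Delta$, and $\ell$ is in the output.

We have $g\in\F[U_S]$, so at least $n-r$ of the selected rows are constant. The at
most $r$ other rows have degree at most $2P$. Thus $\Delta$ has degree at most
$2Pr\le\xi^{60}r$ in $\vt$, which bounds the size of the output.

It remains to implement the algorithm. The space $Y$ consists of the linear
dependencies over $\F(\vz)$ among the $N=n\binom{P+m}{m}=\xi^{O(k)}n$ polynomials
$\vt^\alpha\,\partial g/\partial x_u$ with $|\alpha|\le P$. Substituting $N$ random
points for $\vt$ gives an $N\times N$ matrix over $\F[\vz]$ whose kernel is $Y$ with
high probability. We find a maximal non-singular submatrix by substituting a random
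point for $\vz$. Cramer's rule then gives a basis of $Y$ whose coefficients are minors
of this matrix. These have degree at most $Nd$ and can be evaluated in time
$\poly(N,d)$. Lemma~\ref{lem:bb} gives black boxes for the entries of the fields
$\partial_yy'$, and Step 3 is carried out at a random point. So $\Delta$ has total
degree $\poly(N,d)$ and a black box of cost $\poly(N,d)$, and Lemma~\ref{lem:bb}
finds its linear factors.
\end{proof}

\subsection{Proof of Claim~\ref{cl:tangent}}

The idea, as in \cite{KS07}, is to remove unwanted gates by working modulo powers of
their factors. Put $\Gamma=2\rho r/\xi^3$, and note that
$\Gamma\ge\rho(\dim U+m)+P$. Discard the members of $L_S$ that lie in $U^+$ or in a set
$J_{ji}$ of size at most $\Gamma$. Their number is at most
$k\rho r/\xi^3+k^2\Gamma\le r/(2\xi)$. Fix any other $\ell\in L_S$, and fix $y\in Y$.

The gates have no common factor, so the numbers $e_i(\ell)$ are not all zero. Among
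the gates with $e_i(\ell)\ne0$, choose one that minimizes
$\sum_{\lambda\in L\setminus U}e_i(\lambda)$. Each gate $j$ is of one of three kinds:
\begin{itemize}
\item \emph{upper}, if $J_{ij}\ne\emptyset$;
\item in the cluster of $i$, if $J_{ij}=J_{ji}=\emptyset$;
\item \emph{lower}, if $J_{ij}=\emptyset$ and $J_{ji}\ne\emptyset$.
\end{itemize}
A lower gate has a smaller sum of exponents, so $e_j(\ell)=0$ by the choice of $i$. As
$e_j(\ell)\le e_i(\ell)\neq0$, we get $\ell\in J_{ji}$, and therefore
$|J_{ji}|>\Gamma$.

For each upper gate $j$ choose two subsets of $B\cap J_{ij}$ of size $P+1$. Since
$w\ge2k(P+1)$, all these subsets can be taken disjoint. Call them $B_1,\dots,B_q$,
where $q\le m-2$. Pick any $b_u\in B_u$, put $b_0=\ell$, and let $X$ be the affine
subspace of $\F(\vz)^m$ on which $b_0,\dots,b_q$ vanish. We show that $\bar\ell(y)$
vanishes on $X$.

The set $\{b_0,\dots,b_q\}$ is free over $U$. By (G) it extends to affine coordinates
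$(b_0,\dots,b_q,\vs)$ on $\F(\vz)^m$, and a polynomial in $\F[\vx]$ vanishes on $X$
only if it lies in the ideal generated by $b_0,\dots,b_q$. In particular, no other
member of $L$ and no non-zero member of $\F[U]$ vanishes on $X$. Expand the identity
$\sum_jT_j\omega_j(y)=0$, given by \eqref{eq:omega}, as a Laurent series in
$b_0,\dots,b_q$ over $\F(\vs)$. Let $\beta$ be the largest monomial in the $b_u$ that
divides $T_i$, and consider the coefficient of $\beta/b_0$.

An upper gate contributes nothing. Two of $b_1,\dots,b_q$ occur in it with larger
exponents than in $\beta$, and each summand of $\omega_j(y)$ lowers at most one
exponent.

The gates in the cluster of $i$ add up to $Gh$, where $G$ is the product of the
factors of $T_i$ outside $U$, and $h\in\F[U]$ is non-zero by minimality. Only the
summand $\lambda=\ell$ of $\omega_j(y)$ lowers the exponent of $b_0$. So these gates
contribute
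\begin{equation}\label{eq:main-term}
e_i(\ell)\cdot\bar\ell(y)|_X\cdot(G/\beta)|_X\cdot h|_X .
\end{equation}
Suppose that $\bar\ell(y)|_X\ne0$. Then \eqref{eq:main-term} is a non-zero polynomial
in $\vs$. By (G), a factor of $G$ is constant on $X$ only if it lies in
$\Span\{b_0,\dots,b_q\}$, and there are at most $\rho m$ such factors. Hence
\eqref{eq:main-term} has degree at least $\deg G-\rho m$.

Define the degree of a rational function in $\vs$ as the degree of its numerator minus
that of its denominator. Every coefficient in the expansion of $1/\lambda$ has degree
at most $0$. So the contribution of a lower gate has degree at most
\[
\deg T_j+P\le\deg G-|J_{ji}|+\rho\dim U+P<\deg G-\rho m .
\]
The lower gates therefore cannot cancel \eqref{eq:main-term}, a contradiction.

Thus $\bar\ell(y)$ vanishes on $\{\ell=b_1=\dots=b_q=0\}$ for every choice of the
$b_u$. By (G), the $P+1$ choices of $b_q$ cut distinct hyperplanes in
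$\{\ell=b_1=\dots=b_{q-1}=0\}$. Since $\deg\bar\ell(y)\le P$, it vanishes on that
whole subspace. Removing $b_{q-1},\dots,b_1$ in the same way shows that $\bar\ell(y)$
vanishes on $\{\ell=0\}$. \qed

\subsection{Proof of Claim~\ref{cl:generated}}

Let $Y_0$ be the space of fields $y\in W\otimes A$ of degree at most $Q$ that are
tangent to all of $L$ and satisfy $\omega_i(y)=0$ for all $i$. By \eqref{eq:omega},
$Y_0\subseteq Y$. Put $D=\binom{Q+m}{m}$. Tangency to one function imposes at most
$\binom{Q+m-1}{m-1}\le Dm/Q$ linear conditions over $\F(\vz)$. For a tangent field,
each $\omega_i(y)$ is a polynomial of degree less than $Q$, so its vanishing imposes
at most $D$ more. Hence
\[
\dim_{\F(\vz)}Y_0\ge(\dim W-k-|L|m/Q)\,D .
\]
If the $\K$-span of $Y_0$ has dimension $p$, then projection to some $p$ coordinates
is injective on it, so $\dim_{\F(\vz)}Y_0\le pD$. It follows that the codimension of
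$\Span_\K Y_0$ in $W\otimes\K$ is at most
\begin{equation}\label{eq:codim}
k+\xi rm/Q<w/2 .
\end{equation}

For $y,y'\in Y_0$, the field $\partial_yy'$ is tangent to all of $L$ and has degree at
most $2Q$. Sum \eqref{eq:product} with weights $e_i(\lambda)/\lambda$ and use
$\partial_y(\omega_i(y'))=0$. This gives
\begin{equation}\label{eq:hessian}
\omega_i(\partial_yy')=\sum_{\lambda\in L\setminus U}e_i(\lambda)
\frac{\bar\lambda(y)\bar\lambda(y')}{\lambda^2}.
\end{equation}

Suppose that $c_i\in\K$ satisfy $\sum_ic_i\omega_i(\partial_yy')=0$ for all
$y,y'\in Y_0$. We show that $\gamma=\sum_ic_ie_i$ vanishes on $L\setminus U$. By
\eqref{eq:hessian}, the bilinear form
\[
H(v,v')=\sum_{\lambda\in L\setminus U}\gamma(\lambda)
\frac{\bar\lambda(v)\bar\lambda(v')}{\lambda^2}
\]
on $W\otimes\K$ restricts to zero on $\Span_\K Y_0$. By \eqref{eq:codim}, its rank is
less than $w$.

Assume that $\gamma$ does not vanish on $L\setminus U$. Let $\nu$ be the valuation on
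$\K$ given by the order of vanishing along the common zero set of $B$. As $B$ is free,
$\nu$ equals $1$ on $B$ and $0$ on $L\setminus B$. Scale $\gamma$ so that its minimum
valuation on $L\setminus U$ is $0$. The span of the restrictions of the $e_i$ to
$L\setminus U$ is defined by linear equations over $\F$. So the reduction of $\gamma$
to the residue field of $\nu$ is again a combination of the $e_i$ on $L\setminus U$,
and it is non-zero. By item 3 of Lemma~\ref{lem:free}, there are $w$ members $b\in B$
with $\nu(\gamma(b))=0$. They are independent modulo $U$, so there are vectors
$v_b\in W$ dual to them. The $w\times w$ matrix with entries $bb'H(v_b,v_{b'})$ is the
diagonal matrix with entries $\gamma(b)$, plus a matrix whose entries have positive
valuation. It is therefore non-singular, which contradicts the bound on the rank of
$H$.

Now let $y$ be as in the claim, and write $\omega=(\omega_i)_i$. We have just shown
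that a linear functional that vanishes on all the vectors $\omega(\partial_{y'}y'')$,
with $y',y''\in Y_0$, vanishes on $\omega(W\otimes A)$. Hence $\omega(y)$ is a
$\K$-linear combination of independent vectors $\omega(u_1),\dots,\omega(u_p)$, where
$p\le k$ and each $u_a$ has the form $\partial_{y'}y''$. All these vectors have entries
in $A$ of degree at most $2Q$. By Cramer's rule there are $q_0\ne0$ and
$q_1,\dots,q_p$ in $A$, of degree at most $2kQ$, with
$\omega(q_0y-\sum_aq_au_a)=0$. The field $q_0y-\sum_aq_au_a$ has degree at most $P$,
so it lies in $Y$ by \eqref{eq:omega}. Therefore $y\in\cM$. \qed

\subsection{Proof of Claim~\ref{cl:single}}

Among the spaces $U_1\supseteq U$, choose one that maximizes
$|L\cap U_1|-\sigma\dim U_1$. Put $L_1=L\setminus U_1$ and $W_1=\ker U_1\subseteq W$.
Maximality gives $\dim U_1\le\dim U+|L|/\sigma$. It also shows that a subset of $L_1$
of rank $p$ modulo $U_1$ has at most $\sigma p$ members. In particular, $L_1$ has
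density at most $\sigma$. We will only use fields with values in $W_1$, and these are
automatically tangent to $L\cap U_1$.

Besides $A$ we use the univariate ring $A'=\F'[t_1]$, where
$\F'=\F(\vz,t_2,\dots,t_m)$. Degrees in $A'$ are degrees in $t_1$. In either ring,
$\ord_\lambda(y)$ denotes the largest power of $\lambda$ that divides $\bar\lambda(y)$.
We first show that differentiation can single out one function.

\begin{lemma}\label{lem:separate}
Let $L'\subseteq L_1$, $\mu:L'\to\mathbb{N}$ and $s\ge2\sigma$. Let $y$ be a field of
degree at most $Q$ in $W_1\otimes A$ or in $W_1\otimes A'$. Suppose that
$\ord_\lambda(y)\ge\mu(\lambda)+s$ for all $\lambda\in L'$, with equality at
$\lambda=\ell$. Then the same module contains a field $v$ of degree at most
$\deg y+\sigma$ with $\ord_\ell(v)=\mu(\ell)$ and $\ord_\lambda(v)>\mu(\lambda)$ for
all other $\lambda\in L'$.
\end{lemma}

\begin{proof}
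Call $\lambda$ \emph{parallel} to $\ell$ if $\lambda\in\Span\{\ell\}$. A set of
non-parallel members of $L'$ with rank $p\ge1$ modulo $\bar\ell$ has at most
$\sigma(p+1)\le2\sigma p$ members. By Edmonds' theorem, the non-parallel members form
$2\sigma$ sets, each independent modulo $\bar\ell$. So there are
$v_1,\dots,v_s\in\F^n$ with $\bar\ell(v_u)=1$ for all $u$, such that each non-parallel
$\bar\lambda$ vanishes at some $v_u$. Put
$\mathcal{D}=\partial_{v_1}\cdots\partial_{v_s}$. For $a\ge s$ and any $q$,
\[
\mathcal{D}(\lambda^aq)\equiv\frac{a!}{(a-s)!}\Big(\prod_u\bar\lambda(v_u)\Big)
\lambda^{a-s}q\pmod{\lambda^{a-s+1}} .
\]
Apply this to $\bar\lambda(y)$ with $a=\mu(\lambda)+s$. We get
$\ord_\lambda(\mathcal{D}y)\ge\mu(\lambda)$, with strict inequality for non-parallel
$\lambda$. At $\ell$ we get equality, because there $a\le Q$ and so $a!\ne0$ in $\F$.
Let $v$ be $\mathcal{D}y$ times the product of the other members of $L'$ that are
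parallel to $\ell$. There are at most $\sigma$ of them.
\end{proof}

Next we show that in one variable the tangency conditions are independent.

\begin{lemma}\label{lem:line}
The $\F'$-linear map $y\mapsto(\bar\lambda(y))_{\lambda\in L_1}$ sends the fields of
degree at most $5\sigma^2$ in $W_1\otimes A'$ onto
$\bigoplus_{\lambda\in L_1}A'/(\lambda^{2\sigma+1})$.
\end{lemma}

\begin{proof}
Suppose that a non-zero functional $\varphi=\sum_\lambda\varphi_\lambda$ vanishes on
the image. Let $L'=\{\lambda:\varphi_\lambda\ne0\}$, and for $\lambda\in L'$ let
$\mu(\lambda)\le2\sigma$ be the largest exponent with
$\varphi_\lambda(\lambda^{\mu(\lambda)})\ne0$. Let $W'$ be a complement in $W_1$ to the
common kernel of $L'$. Then $\dim W'\ge|L'|/\sigma$.

The requirements $\ord_\lambda(y)\ge\mu(\lambda)+2\sigma$, for $\lambda\in L'$, are at
most $4\sigma|L'|$ linear conditions. So a non-zero $y\in W'\otimes A'$ of degree at
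most $4\sigma^2$ satisfies them. By the choice of $W'$, the number
$s=\min_{\lambda\in L'}(\ord_\lambda(y)-\mu(\lambda))$ is finite. Let $\ell$ attain the
minimum. Lemma~\ref{lem:separate} gives a field $v$ of degree at most $5\sigma^2$ for
which $\varphi_\lambda(\bar\lambda(v))$ is non-zero exactly when $\lambda=\ell$. This
contradicts the choice of $\varphi$.
\end{proof}

We return to $m$ variables by counting dimensions. Put $Q'=Q-\sigma$, and let $V$ be
the space of fields of degree at most $Q'$ in $W_1\otimes A$. Call $\ell\in L_1$
\emph{forced} if every $y\in V$ that has order at least $2\sigma$ at all members of
$L_1$ has order at least $2\sigma+1$ at $\ell$. Let $\phi$ be the number of forced
functions. Set $\mu(\lambda)=2\sigma+1$ if $\lambda$ is forced and
$\mu(\lambda)=2\sigma$ otherwise, and consider the $\F(\vz)$-linear map
\[
\Phi:V\to\bigoplus_{\lambda\in L_1}A/(\lambda^{\mu(\lambda)}),\qquad
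y\mapsto(\bar\lambda(y))_\lambda .
\]
Let $N(q)=\binom{q+m-1}{m-1}$ be the number of monomials of degree at most $q$ in
$m-1$ variables. Replacing every $\mu(\lambda)$ by $2\sigma$ does not change the kernel
of $\Phi$. Hence the rank of $\Phi$ is at most $2\sigma|L_1|\,N(Q')$.

By Lemma~\ref{lem:line}, there are $2\sigma|L_1|+\phi$ fields of the form $t_1^av$,
with $v\in W_1$ and $a\le5\sigma^2$, whose images in
$\bigoplus A'/(\lambda^{\mu(\lambda)})$ are independent over $\F'$. Multiply them by
all monomials in $t_2,\dots,t_m$ of degree at most $Q'-5\sigma^2$. The products lie in
$V$, and their images are independent over $\F(\vz)$. Therefore
\[
(2\sigma|L_1|+\phi)\,N(Q'-5\sigma^2)\le2\sigma|L_1|\,N(Q').
\]
Since $Q'-5\sigma^2\ge26m\sigma^4$,
\[
\frac{N(Q')}{N(Q'-5\sigma^2)}\le\Big(1+\frac{5}{26m\sigma^2}\Big)^{m}
\le1+\frac1{2\sigma^2},
\]
and so $\phi\le|L_1|/\sigma$.

If $\ell\in L_1$ is not forced, Lemma~\ref{lem:separate} with $L'=L_1$, $\mu=0$ and
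$s=2\sigma$ gives the required field. The number of members of $L_S$ that are forced
or lie in $U_1$ is at most
$\xi r/\sigma+k\rho\,(r/\xi^3+\xi r/\sigma)\le r/(2\xi)$. \qed

\section{Reconstruction Algorithm for Circuits of Bounded Density}

Fix a minimal circuit with at most $k$ gates and density at most $\rho$. Put
\[
\zeta=10k\rho,\qquad \xi=\zeta^{13},\qquad r_0=\xi^{75}.
\]

\subsection{Isolating Systems}

Let $B=(b_1,\dots,b_q)$ be a sequence of independent linear functions, with common
zero set $X_B$. Given $g\ne0$, divide it by the largest possible power of $b_1$ and
restrict to $b_1=0$, then do the same with $b_2$, and so on. Let
$\nu_B(g)\in\mathbb{N}^q$ be the sequence of exponents removed, and let $\init_B(g)$
be the resulting non-zero polynomial on $X_B$. In any affine coordinates that extend
$B$, these are the lexicographically smallest exponent of $(b_1,\dots,b_q)$ in $g$ and
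its coefficient.

On products, $\nu_B$ is additive and $\init_B$ is multiplicative. For a linear function
$\lambda\notin\gen{B}$ we have $\nu_B(\lambda)=0$. For $\lambda\in\gen{B}$, the vector
$\nu_B(\lambda)$ is the $u$-th unit vector, where $u$ is the least index with
$\lambda\in\gen{b_1,\dots,b_u}$. In particular, the entries of $\nu_B(T_i)$ add up to
at most $\rho q$.

\begin{definition}[Isolating system]
Let $\emptyset\ne S\subseteq I$ be sets of gates. Sequences $B_1,\dots,B_\zeta$
\emph{isolate $S$ in $I$} if
\begin{itemize}
\item all their entries, taken together, are independent modulo $U_S$, and
\item $\nu_{B_a}(T_j)$ is lexicographically larger than $\nu_{B_a}(T_i)$ for all
$a\in[\zeta]$, $i\in S$ and $j\in I\setminus S$.
\end{itemize}
\end{definition}

Empty sequences isolate $I$ in itself. The next two lemmas let us shrink the isolated
set for as long as its rank is high.

\begin{lemma}\label{lem:refine}
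Suppose that $r_S\ge r_0$. Given a black box for $f_S$, one can compute in time
$2^{\poly(k,\rho)}\poly(n,d)$, with success probability $2^{-\poly(k,\rho)}$, sequences
of at most $k^2$ members of $L_S$ each that isolate some $S'\subsetneq S$ in $S$.
\end{lemma}

\begin{proof}
Put $r=r_S$. Apply Lemma~\ref{lem:free}, with $\zeta$ in place of $\xi$, to $L_S$ and
to the exponent vectors $e_i$ of the products $T_i/G_S$. Let $q\le k^2$ be the number
of non-empty sets $J_{ij}$. Since $\dim U<r$, some member of $L_S$ lies outside $U$.
So $q\ge1$, and there are at least two clusters.

Compute the list of Theorem~\ref{thm:list}, guess $q$, and draw $k\zeta$ sequences of
length $q$ uniformly from the list. Call a draw in position $u$ \emph{good} if it lies
in $B$ and in the $u$-th non-empty set $J_{ij}$, and differs from all earlier draws.
Whatever the earlier draws were, this has probability at least
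\[
\frac{r/\zeta^{12}-r/\xi-k^3\zeta}{\xi^{60}r}\ge\xi^{-61}.
\]
So all draws are good with probability $2^{-\poly(k,\rho)}$. Assume that they are.

Each drawn sequence $B'$ is free, so $\nu_{B'}(T_i/G_S)=(e_i(b))_{b\in B'}$. Two gates
get the same vector exactly when they are in the same cluster. The gates that minimize
$\nu_{B'}$ therefore form a cluster, and some cluster $S'$ arises in this way for at
least $\zeta$ of the sequences. We guess $\zeta$ such sequences. Their entries are
distinct members of $B$, so they are independent modulo $U\supseteq U_{S'}$.
\end{proof}

\begin{lemma}\label{lem:compose}
Suppose that $(B_a)$ isolates $S$ in $I$, and that $(B'_a)$ has entries in $L_S$ and
isolates $S'$ in $S$. Then the concatenations $(B_aB'_a)$ isolate $S'$ in $I$.
\end{lemma}

\begin{proof}
The independence condition holds because $U_S$ contains $U_{S'}$ and the entries of
all the $B'_a$. The vector $\nu_{B_aB'_a}$ begins with $\nu_{B_a}$, which takes care of
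the gates in $I\setminus S$. As $B_a$ is independent modulo $U_S$, every linear
function $\lambda\in U_S$ has $\nu_{B_aB'_a}(\lambda)=(0,\nu_{B'_a}(\lambda))$. Applying
this to the factors of the $T_i/G_S$ shows that $\nu_{B_aB'_a}$ and $\nu_{B'_a}$ order
the gates of $S$ in the same way.
\end{proof}

\subsection{Evaluating an Isolated Subcircuit}

\begin{lemma}\label{lem:glue}
Given a black box for $f_I$, and sequences of length at most $k^3$ that isolate $S$ in
$I$, one can construct a black box for $f_S$ with success probability
$2^{-\poly(k,\rho)}$. The construction and each evaluation take time
$2^{\poly(k,\rho)}\poly(n,d)$.
\end{lemma}

\begin{proof}
Write $X_a=X_{B_a}$. Since $B_a$ is independent modulo $U_S$, a basis of $U_S$
restricts to part of a coordinate system on $X_a$. In particular $f_S/G_S$ does not
vanish on $X_a$, so $\nu_{B_a}(f_S)=\nu_{B_a}(G_S)=\nu_{B_a}(T_i)$ for $i\in S$. Hence
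\[
g_a:=\init_{B_a}(f_I)=\init_{B_a}(f_S).
\]
We guess the vectors $\nu_{B_a}(f_I)$, whose entries add up to at most $\rho k^3$. In
coordinates that extend $B_a$, a value of $g_a$ is then one coefficient of a
homogeneous component, of degree at most $\rho k^3$, of a polynomial in at most $k^3$
variables. So Lemma~\ref{lem:bb} and interpolation give a black box for each $g_a$.

Write $f_S=\Lambda h$ with $\Lambda=\Lin(f_S)$. Then $h\in\F[U_S]$, so $h|_{X_a}$ has
no linear factors. Applying Lemma~\ref{lem:bb} to $g_a$ thus gives $h|_{X_a}$ up to a
scalar, together with the restrictions to $X_a$ of those factors of $\Lambda$ that are
not constant on $X_a$.

\emph{Recovering $h$.} The essential space of $h|_{X_a}$ determines
$\ess(h)+\Span B_a$. The intersection of these spaces for $a=1,2$ is $\ess(h)$. Choose
an affine map $\pi:\F^n\to X_1$ that preserves every form in $\ess(h)$. Then
$h=h|_{X_1}\circ\pi$.

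\emph{Recovering $\Lambda$.} Let $X=\bigcap_aX_a$. Put two linear functions in the same
\emph{class} if both are constant on $X$, or if their restrictions to $X$ are
non-constant and proportional. The class of a function can be read off its restriction
to any $X_a$. A class has rank at most $k^3\zeta+1$, and it contains at most one
function from $U_S$. Every factor of $\Lambda$ divides $G_S$ or lies in $U_S$, so a
class contains at most $s=\rho(k^3\zeta+1)+1$ distinct factors of $\Lambda$. We treat
each class separately. The multiplicities $\alpha(\lambda)$ in $\Lambda$ of its members
satisfy
\begin{equation}\label{eq:marginals}
\sum_{\lambda:\ \lambda|_{X_a}\text{ proportional to }\psi}\alpha(\lambda)
=\text{the multiplicity of $\psi$ in $g_a$}
\end{equation}
for every $a$ and every non-constant function $\psi$ on $X_a$ that comes from the class.

We show that \eqref{eq:marginals} has only one rational solution with support of size
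at most $s$. Otherwise, let $\Sigma$ be the support of the difference of two such
solutions, and pick $\lambda_0\in\Sigma$. The spaces $\Span B_a$ are independent, so
there is an index $a_0$ with $\lambda_0\notin\sum_{a\ne a_0}\Span B_a$. Choose a vector
$v$ in the kernel of this sum with $\bar\lambda_0(v)\ne0$. Let $\Sigma'$ be the set of
$\lambda\in\Sigma$ with $\bar\lambda(v)\ne0$, each scaled so that $\bar\lambda(v)=1$.
For $\lambda\in\Sigma'$ and $a\ne a_0$, the function $\lambda$ is not constant on
$X_a$. By \eqref{eq:marginals}, there is then another member of $\Sigma'$ in
$\lambda+\gen{B_a}$.

A non-empty finite set in which every point has such a neighbor along each of $u$
independent subspaces has at least $2^u$ points. This follows by induction on $u$,
since the set meets at least two cosets of the sum of the first $u-1$ subspaces. Thus
$2s\ge|\Sigma|\ge2^{\zeta-1}$. But $\zeta\ge20$ gives
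$2s\le\zeta^4/500+\zeta<2^{\zeta-1}$, a contradiction.

To find the solution, note that the three spaces $\Span(B_a\cup B_{a'})$, for
$1\le a<a'\le3$, intersect in $0$. So each factor $\lambda$ of $\Lambda$ lies outside
one of them, and for that pair
$\gen{\lambda,B_a}\cap\gen{\lambda,B_{a'}}=\gen{\lambda}$. The two spaces on the left
are determined by a factor of $g_a$ and a factor of $g_{a'}$. This gives at most
$3s^2$ candidates in the class. We try every set of at most $s$ candidates as the
support, and solve the linear system \eqref{eq:marginals}.

We now have $\Lambda h$ up to a scalar. Comparing its initial form with $g_1$ at a
random point of $X_1$ determines the scalar.
\end{proof}

\subsection{The Reconstruction Algorithm}

\begin{algo}[Decomposition into low rank subcircuits]\label{alg:main}
Set $F=f$, and repeat the following, at most $k$ times, while $F\ne0$.
\begin{enumerate}
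\item Let $B_1,\dots,B_\zeta$ be empty, and set $F'=F$.
\item Guess whether the subcircuit that computes $F'$ has rank less than $r_0$. If so,
go to Step 4.
\item Apply Lemma~\ref{lem:refine} to $F'$, and append the resulting sequences to the
$B_a$. Apply Lemma~\ref{lem:glue} to $F$ and the $B_a$, and let $F'$ be the resulting
black box. Return to Step 2.
\item Compute and output the normal form $\Lambda h$ of $F'$. Replace $F$ by
$F-\Lambda h$.
\end{enumerate}
The run is aborted if a subroutine fails, or exceeds the time and size bounds that
hold when all guesses are right.
\end{algo}

\begin{theorem}\label{thm:decompose}
Algorithm~\ref{alg:main} runs in time $2^{\poly(k,\rho)}\poly(n,d)$. With probability
at least $2^{-\poly(k,\rho)}$ it outputs the normal forms of $f_{S_1},\dots,f_{S_p}$,
for some partition $S_1,\dots,S_p$ of the gates into sets of rank less than $r_0$.
\end{theorem}

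\begin{proof}
Suppose that all guesses and subroutines have succeeded so far. Then $F=f_I$, where
$I$ is the set of gates not yet accounted for. By Lemmas~\ref{lem:refine},
\ref{lem:compose} and~\ref{lem:glue}, at Step 2 we have $F'=f_S$ for a set $S$ that
the $B_a$ isolate in $I$. Step 3 makes $S$ smaller, so it is executed fewer than $k$
times per iteration, and the sequences have length at most $k^3$. Step 4 removes $S$
from $I$. In total there are $O(k^2)$ guesses and calls, and each succeeds with
conditional probability at least $2^{-\poly(k,\rho)}$.

An evaluation of $F$ costs one query to $f$ and at most $k$ evaluations of explicit
normal forms. The black box for $F'$ queries only $F$, and never an earlier version of
$F'$. The simulations are therefore nested to constant depth, which gives the running
time.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:density}]
Run Algorithm~\ref{alg:main} $2^{\poly(k,\rho)}$ times. Keep the outputs whose sum
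equals $f$, as checked by a randomized identity test with error probability small
enough for a union bound over all runs. With high probability every kept output is
correct and at least one is as in Theorem~\ref{thm:decompose}. Return a kept output,
preferring one in which all the $h_j$ are constants. If every pair of gates has rank
at least $r_0$, then every set of rank less than $r_0$ is a single gate, so such an
output is among those kept.
\end{proof}

\begin{remark}\label{rem:bits}
Over $\mathbb{Q}$, normalize linear functions to have leading coefficient $1$, and keep
bases in reduced echelon form. In a successful run, the only data carried from one
round to the next are factors of the gates and normal forms of subcircuits. These have
bit size $2^{\poly(k,\rho)}\poly(n,d,c)$. Within a round, interpolation, linear algebra
and univariate factoring are composed to constant depth. So a bound of the same form
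holds for the bit complexity. Over finite fields, arithmetic and randomized univariate
factoring contribute a factor $\poly(c)$.
\end{remark}

\subsection{Proper Learning}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take $\rho=1$, so that $r_0=\poly(k)$, and collect verified decompositions of $f$ as in
the previous proof. For each term of each decomposition, run the appropriate case of
Lemma~\ref{lem:low} with rank bound $r_0$ and top fan-in $1,\dots,k$. Keep the smallest
circuit found that has the required type. For a decomposition as in
Theorem~\ref{thm:decompose}, the $j$-th term is computed by the subcircuit $S_j$, which
is multilinear or set-multilinear whenever the hidden circuit is. After repeating to
reduce the error, we obtain for it a circuit with at most $|S_j|$ gates. The sum of
these circuits computes $f$ and has at most $k$ gates.
\end{proof}

\end{document}
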